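# What the two tests of the common chunk protocol do: stability thresholds and population tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A P2P swarm whose peers leave on completion can be stalled by a single rare chunk. The common chunk protocol of Oğuz, Anantharam and Norros prevents this with two tests, one on a peer's first download and one on its last. We determine what each test contributes. Consider $k\ge2$ chunks, samples of size three, and an arrival rate $\lambda>3$. With the first test alone, the system is transient. With the last test alone it is recurrent, but it is positive recurrent only when $\lambda(2-H_k)<3$, where $H_k$ is the harmonic number. This condition is also sufficient, and the population then has a power-law tail. With both tests, the stationary probability of at least $n$ peers is $\exp(-(c+o(1))n^{2/3})$, for an explicit $c$. The results extend to other sample sizes, and to swarms in which only a positive fraction of the peers apply the tests while the rest never decline a chunk.

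## I. Introduction

In P2P file sharing, a file is cut into chunks, and peers serve the chunks they hold while collecting the others. This lets capacity grow with demand, provided every chunk stays available. Hajek and Zhu [1] showed that availability fails if peers accept every useful offer, leave on completion, and arrive faster than the seed can serve them. A *club* of peers that lack only one chunk, the same for all of them, then grows without bound. A short stay after completion cures this [2], but requires altruism.

The common chunk protocol [3], [4] is stable at every arrival rate although peers leave on completion. Building on the rare chunk rule of [5], [6], it restricts just two downloads. An *entry test* lets an empty peer take only a chunk that appears once in a sample of three. An *exit test* lets a peer finish only if every chunk it would carry away appears at least twice in its sample.

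Later work has mostly designed other protocols. Group suppression [7] was motivated in part by the objection that a peer has every reason to ignore the exit test. Mode suppression [8] and its probabilistic version [9] use global chunk counts, and come with mean sojourn time bounds that do not depend on the arrival rate. For the common chunk protocol, the known result is positive recurrence when every peer applies both tests.

We ask what each test is responsible for. The exit test turns out to be what makes the system recurrent, and the entry test decides how large a club can grow before it is broken up. With the sample sizes of [3] and all peers complying, the answer for $\lambda>3$ is as follows. Here $S$ is the population, $\pi$ is the stationary law, and $H_k=1+\frac12+\dots+\frac1k$.

| Tests applied | Behavior |
|---|---|
| Neither, or entry only | Transient |
| Exit only | Let $\theta=(H_k-1)\lambda/(\lambda-3)$. Null recurrent if $\theta\le1$. Otherwise $\pi(S\ge n)=n^{1-\theta+o(1)}$ |
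| Both | $\log\pi(S\ge n)\sim-\dfrac{9(\lambda/3)^{1/3}}{2(\lambda-3)}\,n^{2/3}$ |

Thus the entry test can be dropped, with stability retained at every arrival rate, exactly when $k\ge4$. The mean sojourn time then remains finite at every arrival rate exactly when $k\ge11$.

Our theorems also allow for peers that ignore the tests. In particular, they strengthen the stability theorem of [3]: any positive fraction of compliant peers suffices, and so do two samples at entry. To our knowledge, these thresholds and tail asymptotics are new.

Section II gives the model and Section III the results. Section IV constructs a Lyapunov function that is sharp enough to yield the tail constants. Section V proves the matching lower bounds, and Section VI discusses the consequences for performance.

## II. Problem definition

The file has $k\ge2$ chunks. The set of chunks held by a peer is its *profile*. We use the model of [3], with two types of peers.

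- One seed holds the whole file and never leaves.
- Empty peers arrive at Poisson rate $\lambda>0$. Independently, each is *compliant* with probability $\alpha\in(0,1]$ and *selfish* otherwise.
- At Poisson rate 1, each peer draws a uniform sample with replacement from the whole population, including itself and the seed. It may then download one *match*, meaning a chunk that it lacks and that appears in the sample.
- Downloads are instantaneous, and a peer leaves as soon as it has all $k$ chunks.

Fix sample sizes $d\ge1$ and $m\ge3$. Appearances in a sample are counted with multiplicity. A compliant peer acts as follows.

- If it is empty, it samples $d$ peers and chooses uniformly among the chunks that appear exactly once (*entry test*).
- If it is nonempty and lacks at least two chunks, it samples one peer and chooses uniformly among the matches.
- If it lacks one chunk, it samples $m$ peers. It takes a match only if each of its own chunks appears at least twice (*exit test*).

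If no chunk qualifies, the peer does nothing.

A selfish peer always samples $m$ peers and downloads whenever there is a match. It may choose the match by any fixed randomized rule depending on its profile, the sampled profiles and the system state. Both types upload when asked.

The protocol of [3] is the case $\alpha=1$, $d=m=3$, and general $m$ is its $m$-sampling variant. For $d=1$ the entry test is vacuous. By the system *without the exit test* we mean the one in which a compliant peer lacking one chunk samples $m$ peers and takes any match.

The state records the number of peers of each type and profile. We take the state space to be the set of states reachable from the empty state. A peer that samples the seed once, and otherwise only itself, always downloads. Hence the system can always empty, and the chain is irreducible. It does not explode, since each peer causes at most $k+1$ transitions.

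## III. Solution: three regimes

Let $S$ be the number of peers, including the seed. Define
$$
v=\lambda-m,\qquad
a=\begin{cases}\alpha\lambda(H_k-1),&d=1,\\ d\,(\alpha\lambda/d)^{1/d},&d\ge2.\end{cases}
$$
The next three theorems hold for all $k\ge2$, $m\ge3$ and $\alpha\in(0,1]$. Limits are taken with all model parameters fixed.

**Theorem III.1 (Both tests).** Let $d\ge2$, with the exit test in force. The system is positive recurrent for every $\lambda$. If $\lambda>m$, then
$$
\lim_{n\to\infty}\frac{\log\pi(S\ge n)}{n^{1-1/d}}=-\frac{d}{d-1}\cdot\frac av .
$$

**Theorem III.2 (Exit test alone).** Let $d=1$, with the exit test in force. The system is recurrent for every $\lambda$, and positive recurrent if $\lambda\le m$. For $\lambda>m$, put $\theta=a/v$.

1. If $\theta\le1$, the system is null recurrent.
2. If $\theta>1$, it is positive recurrent and $\pi(S\ge n)=n^{1-\theta+o(1)}$. For $p>0$, the moment $\mathbb E_\pi S^p$ is finite if and only if $p<\theta-1$.

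**Theorem III.3 (No exit test).** Without the exit test, and for any $d\ge1$, the system is positive recurrent if $\lambda<m$ and transient if $\lambda>m$.

The proofs use the following notation.

- $X_A$ is the number of peers with profile $A\subsetneq\{1,\dots,k\}$.
- $\bar T_i$ is the size of the *$i$-club*, the set of peers that lack only chunk $i$.
- $S_i$ is the number of holders of chunk $i$, including the seed.
- $Q_i$ is the number of compliant holders of chunk $i$, not counting the seed.
- $E$ is the number of empty compliant peers.
- $r$ is the total download rate.

**Definition III.4.** A *capture* of chunk $i$ is a download of $i$ by a compliant peer that lacks at least two chunks. The total rate of such captures is $b_i$.

The constants have a simple heuristic explanation. A large club served only by the seed grows at speed $v$. The exit test retains any peer that captures the missing chunk, so what matters is how long a capture takes to occur.

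For $d=1$, about $\alpha\lambda$ compliant peers lack $j$ chunks, for each $2\le j\le k$. Each of them takes the missing chunk from the seed at rate $1/(jS)$.

For $d\ge2$, empty peers are held back, but they begin to sample one another. One club member sampled together with $d-1$ empty peers makes the club's chunks look rare. Therefore $E$ stops growing when $dE(E/S)^{d-1}=\alpha\lambda$, that is, at
$$
E_*=(\alpha\lambda/d)^{1/d}S^{1-1/d}.
$$
Captures then occur at rate $dE_*/S$.

In both cases the capture rate is about $aS^{-1/d}$. A club should thus reach size $n$ with probability about $\exp(-\frac av\int_1^n u^{-1/d}du)$. We will prove this estimate and show that no other route to a large population is substantially more likely.

Let $q$ be the generator, and write $\Delta f(\mathbf x)=\sum_{\mathbf x'\ne\mathbf x}q(\mathbf x,\mathbf x')(f(\mathbf x')-f(\mathbf x))$ for the drift of $f$. We use the standard criteria for irreducible, nonexplosive chains [10].

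**Theorem III.5 (Foster–Lyapunov).** Let $L\ge0$ have finite sublevel sets, and suppose $\Delta L\le-h$ outside a finite set, where $h\ge0$. Then the chain is recurrent. If also $\inf h>0$, it is positive recurrent and $\mathbb E_\pi h<\infty$.

## IV. Proof of stability

We first build a function $M$, comparable to $S$, whose drift is negative up to a multiple of the capture rate. We then introduce a factor that drops at a capture. As in [3], $M$ combines the number of missing chunks with a penalty on having few empty peers. Truncated penalties like those below also appear in [8]. Here the penalties are calibrated so that nothing is lost in the ratio $a/v$.

In this section, $o(\cdot)$ and $O(\cdot)$ refer to $S\to\infty$. Put $\ell=\max(d,m)$. Let $O_A$ be the number of peers, including the seed, that hold a chunk outside $A$.

**Lemma IV.1.** With or without the exit test:

1. The peers with profile $A$ download at total rate at least $O_A(X_A/S)^\ell$.
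2. Along any sequence of states with $S\to\infty$ and $r/S\to0$, we have $\max_AX_A/S\to1$.

*Proof.* Suppose a peer with profile $A$ first samples a holder of a chunk outside $A$, and the rest of its sample has profile $A$. Then it downloads, under each of the rules. This event has probability at least $(O_A/S)(X_A/S)^{\ell-1}$, which proves part 1.

For part 2, take any subsequence along which all $X_A/S$ converge. If two distinct profiles have positive limits, name them so that $A'\not\subseteq A$. Then $O_A\ge X_{A'}$, and part 1 contradicts $r/S\to0$. ∎

**Lemma IV.2.** Let the exit test be in force, and let $\kappa>v^+/a$, where $v^+=\max(v,0)$. There exist $\epsilon>0$, an integer $K\ge1$ and a function $M\ge S$ with bounded jumps such that the following holds. For every $\sigma>0$, in all states with $S$ sufficiently large, $M\le(k+1)S$ and
$$
\Delta M\le-\frac\epsilon2(1+r)+\kappa S^{1/d}\,b^\sigma, \tag{1}
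$$
where
$$
b^\sigma=\sum_i b_i\,\mathbf 1\{Q_i<K,\ \bar T_i\ge(1-\sigma)S\}.
$$

*Proof.* Choose $v^+/a<\kappa_1<\kappa_2<\kappa$, and then $\epsilon\in(0,1]$ with
$$
\epsilon(k\lambda+1)\le\kappa_1a-v^+. \tag{2}
$$
Let $W$ be the total number of chunks missing from all peers, and let $D$ be the departure rate. The function $M_0=S+\epsilon(W-S+1)$ lies between $S$ and $kS$, and
$$
\Delta M_0=(1-\epsilon)(\lambda-D)+\epsilon(k\lambda-r)\le k\lambda-\epsilon r. \tag{3}
$$
Let $\chi$ equal $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$, and be linear in between. Set
$$
M=M_0+\sum_A\chi(X_A/S)\,\phi_A ,
$$
with the following penalties.

- For $|A|\le k-2$, let $G_A$ count the peers other than the seed whose profile strictly contains $A$. Fix an integer $K_0\ge8(k\lambda+1)/\epsilon$ and put
$$\phi_A=2(k\lambda+1)(K_0-G_A)^+.$$
- For the profile of the $i$-club when $d=1$, let $Y_j$ count the compliant peers that lack exactly $j$ chunks, one of which is $i$. Put
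$$Z=\sum_{j=2}^k(H_j-1)Y_j,\qquad \phi_A=\kappa_1(R-Z)^+,\qquad R=k+\frac{k^2\kappa_1a}{\kappa_2-\kappa_1}.$$
- For the profile of the $i$-club when $d\ge2$, put
$$\phi_A=R\,\frac{((E_*-E)^+)^2}{E_*},\qquad R=\frac{\kappa_1a}{2\alpha\lambda(1-\kappa_1/\kappa_2)^2}.$$

Each $\phi_A$ is nonnegative, is $o(S)$, and has bounded jumps. One transition changes $\chi(X_A/S)$ by $O(1/S)$. Therefore $M$ has bounded jumps, $S\le M\le(k+1)S$ for large $S$, and
$$
\Delta M=\Delta M_0+\sum_A\chi(X_A/S)\Delta\phi_A+o(1+r). \tag{4}
$$

The transitions that increase $\phi_A$ have total rate $o(S)$. For the first penalty, they are departures of at most $K_0$ peers. For the second, they require $Z<R+k$, so they are downloads by at most $2(R+k)$ peers. For the third, they are arrivals, or downloads by at most $E_*+1$ peers. The second penalty in particular satisfies $\Delta\phi_A\le R':=2\kappa_1k(R+k)$. For $d\ge2$ put $R'=0$. Fix an integer $K\ge8(k\lambda+R'+1)/\epsilon$.

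Suppose (1) fails along a sequence of states with $S\to\infty$. If $r/S$ is bounded away from zero along a subsequence, then (3) and (4) give $\Delta M\le-\epsilon r+o(r)$ there, a contradiction. By Lemma IV.1 we may therefore assume that $X_A/S\to1$ for one fixed $A$. Eventually $\Delta M=\Delta M_0+\Delta\phi_A$, and the peers with profile $A$ download at rate at least $O_A/2$. In particular,
$$
r\ge O_A/2. \tag{5}
$$

*Case 1: $|A|\le k-2$.* Every download by a peer with profile $A$ increases $G_A$, so $G_A$ increases at rate at least $1/2$. It decreases only through departures. A peer counted in $G_A$ needs a chunk outside $A$ to depart, so it departs at rate at most $mO_A/S$. By (5),
$$
\Delta\phi_A\le-(k\lambda+1)\mathbf 1\{G_A<K_0\}+o(r).
$$
If $G_A\ge K_0$, then (5) gives $\epsilon r/4\ge k\lambda+1$. So for every value of $G_A$, (3) yields $\Delta M\le-1-\frac34\epsilon r+o(r)$. This contradicts the failure of (1).

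*Case 2: $A$ is the profile of the $i$-club.* We claim that
$$
\Delta\phi_A\le R'+o(1+r),\qquad
\Delta\phi_A-\kappa S^{1/d}b_i\le-\kappa_1a+o(1+r). \tag{6}
$$

First let $d=1$. The first bound was shown above. Put $B=\sum_{j=2}^kY_j/j$. Contacts with the seed give $b_i\ge B/S$. The quantity $Z$ changes in three ways.

- Compliant arrivals, at rate $\alpha\lambda$, raise it by $H_k-1\le k$.
- A peer counted in $Y_j$ downloads a chunk other than $i$ at rate at most 1, and this lowers $Z$ by $1/j$.
- A capture of $i$ lowers it by at most $k$.

Hence
$$
\Delta\phi_A\le\kappa_1\big(-a\mathbf 1\{Z\le R-k\}+B+kb_i\big).
$$
For large $S$ we have $\kappa Sb_i\ge\kappa_2B+\kappa_1kb_i$. Thus
$$
\Delta\phi_A-\kappa Sb_i\le-\kappa_1a\mathbf 1\{Z\le R-k\}-(\kappa_2-\kappa_1)B\le-\kappa_1a ,
$$
where the last step uses $B\ge Z/k^2$ and the choice of $R$.

Now let $d\ge2$. Put $\xi=E/E_*$, and let $\rho$ be the download rate of one empty compliant peer. To pass the entry test, its sample must contain a holder of $i$, or else at most one club member. So
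$$
\rho\le dS_i/S+d\,(1-\bar T_i/S)^{d-1}.
$$
Write $S-\bar T_i=E+S_i+Y$. Each of the remaining $Y$ peers downloads whenever the first peer it samples is in the club, so $Y\le2r$. Also $S_i\le2r$ by (5). Hence $\rho\le d(E/S)^{d-1}+O(r/S)$, and
$$
E\rho\le\alpha\lambda\,\xi^d+o(r)\qquad\text{when }\xi\le1.
$$
The derivative of $\phi_A$ in $E$ is $-2R(1-\xi)^+$, which is Lipschitz in $E$ with constant $2R/E_*$. Its derivative in $E_*$ lies in $[0,R]$, and one transition changes $E_*$ by $O(S^{-1/d})$. It follows that
$$
\begin{aligned}
\Delta\phi_A&=-2R(1-\xi)^+(\alpha\lambda-E\rho)+o(1+r)\\
&\le-2R\alpha\lambda\,((1-\xi)^+)^2+o(1+r).
\end{aligned} \tag{7}
$$
This gives the first bound in (6).

If an empty compliant peer samples the seed once and club members $d-1$ times, then $i$ is the only chunk that passes the test. So $b_i\ge d(E/S)(\bar T_i/S)^{d-1}$, and eventually $\kappa S^{1/d}b_i\ge\kappa_2a\xi$. This proves the second bound when $\xi\ge\kappa_1/\kappa_2$. For smaller $\xi$, it follows from (7) and the choice of $R$. The claim is proved.

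A club member departs if it samples the seed once and club members $m-1$ times. Hence $D\ge m(\bar T_i/S)^m=m-o(1)$, and (3) gives
$$
\Delta M_0\le(1-\epsilon)v+\epsilon k\lambda-\epsilon r+o(1). \tag{8}
$$
If $Q_i<K$, then eventually $b^\sigma\ge b_i$, and (2), (6) and (8) give
$$
\Delta M-\kappa S^{1/d}b^\sigma\le-\epsilon(1+r)+o(1+r).
$$
If $Q_i\ge K$, then (5) gives $\epsilon r/4\ge k\lambda+R'+1$. By (3) and (6), $\Delta M\le-1-\frac34\epsilon r+o(1+r)$. Both conclusions contradict the failure of (1). ∎

We can now construct the Lyapunov function. The exit test retains a captured chunk only while that chunk is rare, so the reward for captures must fade as the club loses its majority.

**Theorem IV.3.** Let the exit test be in force, and let $0<\mu<a/v^+$, where $a/0=\infty$. Put
$$
f(u)=\exp\Big(\mu\int_1^u w^{-1/d}\,dw\Big).
$$
There exist $c>0$, a function $M$ as in Lemma IV.2, and a function $L$ with $cf(M)\le L\le f(M)$, such that outside a finite set
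$$
\Delta L\le-cM^{-1/d}f(M).
$$

*Proof.* Choose $\kappa>v^+/a$ and $\gamma\in(0,1)$ with $\mu\kappa<1-\gamma$. Take $\epsilon$, $K$ and $M$ from Lemma IV.2. Choose $\eta\in(0,\frac12)$ and $\zeta\in(0,1)$ so small that
$$
\frac{2^\ell Km^2\eta}{\gamma}+2\zeta\le\frac{\mu\epsilon}{4(k+1)}, \tag{9}
$$
and put $\sigma=\eta\gamma^{K/\zeta}$. With $u_i=1-\bar T_i/S$, define
$$
g_i=\max\big\{\gamma^{\min(Q_i,K)},\,(u_i/\eta)^\zeta\big\},\qquad g=\min\{1,g_1,\dots,g_k\},\qquad L=f(M)\,g.
$$
Then $\gamma^K\le g\le1$.

For each transition we define a number $z$ that bounds the factor by which $g$ changes. If $u_i\ge\eta$ for all $i$, then $g=1$ and $b^\sigma=0$, and we take $z=1$. Otherwise exactly one $i$ has $u_i<\eta$, and $g=g_i$. We then let $z$ be the factor by which $g_i$ changes, and examine the transitions in turn.

- *A compliant holder of $i$ departs.* Then $z\le1/\gamma$, and $z\le1$ unless $Q_i\le K$. The exit test requires two appearances of $i$. Moreover, $S_i\le\eta S$, and $r\ge2^{-\ell}S_i$ by Lemma IV.1. So when $Q_i\le K$, these departures have total rate at most
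$$Km^2(S_i/S)^2\le2^\ell Km^2\eta\,r/S.$$
- *A club member departs.* This multiplies $u_i$ by $S/(S-1)$, so $z\le1+2\zeta/S$. The rate is at most $r$.
- *A peer arrives.* Then $z=1$ unless $u_i\ge\sigma-1/S$, in which case $z=1+O(1/S)$. In that case Lemma IV.1 keeps $r/S$ bounded away from zero. Arrivals therefore contribute $o(r/S)$ to $\sum q\,(z-1)^+$.
- *Any other transition.* Here $Q_i$ does not decrease and $u_i$ does not increase, so $z\le1$. A capture counted in $b^\sigma$ leaves $(u_i/\eta)^\zeta\le\gamma^K$ unchanged, so it has $z=\gamma$.

By (9), summing over all transitions gives
$$
\sum q\,(z-1)^+\le(1+o(1))\frac{\mu\epsilon\, r}{4(k+1)S},\qquad \sum q\,(1-z)^+\ge(1-\gamma)b^\sigma .
$$
Since $M$ has bounded jumps, a transition from $M$ to $M'$ multiplies $f(M)$ by $1+y$, where
$$
y=\mu M^{-1/d}(M'-M)+O(M^{-2/d}).
$$
Now use (1), together with $M\ge S$ and $1/((k+1)S)\le M^{-1/d}$:
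$$
\begin{aligned}
\frac{\Delta L}{L}&\le\sum q\,\big[y+(1+y)(z-1)\big]\\
&\le-\Big(\frac{\mu\epsilon}4-o(1)\Big)(1+r)M^{-1/d}-\big(1-\gamma-\mu\kappa-o(1)\big)b^\sigma .
\end{aligned}
$$
Both coefficients are positive for large $S$, and the theorem follows. ∎

We apply Theorem III.5 to obtain the stability assertions and the upper tail bounds.

*Theorem III.1.* For $d\ge2$, $M^{-1/d}f(M)\to\infty$. The chain is therefore positive recurrent, and this function is $\pi$-integrable. Since $M\ge S$ and $\mu<a/v^+$ is arbitrary,
$$
\mathbb E_\pi\exp\Big(\frac{d}{d-1}\,\mu'S^{1-1/d}\Big)<\infty\qquad\text{for all }\mu'<a/v^+.
$$
Markov's inequality gives the upper bound on the limit.

*Theorem III.2.* For $d=1$ we have $f(M)=M^\mu$, and any admissible $\mu$ gives recurrence. If $\lambda\le m$ or $\theta>1$, we may take $\mu>1$. This gives positive recurrence and $\mathbb E_\pi S^{\mu-1}<\infty$. For $\lambda>m$, let $\mu\uparrow\theta$. Then all moments of order $p<\theta-1$ are finite, and $\pi(S\ge n)\le n^{1-\theta+o(1)}$.

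*Theorem III.3.* For $\lambda<m$, repeat the proof of Lemma IV.2 with zero penalty for the clubs, choosing $\epsilon$ so that $(1-\epsilon)v+\epsilon k\lambda\le-\epsilon$. The reduction to Cases 1 and 2, Case 1 itself, and (8) all remain valid without the exit test. Now (8) alone settles Case 2. Thus $\Delta M\le-\epsilon/2$ outside a finite set.

## V. Proof of the lower bounds

Assume $\lambda>m$. As in the instability proof of [1], we start from a large club and show that the peers outside it remain few. We must also determine, to leading order, the probability that no capture occurs.

Let $\mathbf x_0$ be the state consisting of $n_0$ compliant members of the 1-club. It is reachable from the empty state, since a compliant peer can receive any prescribed missing chunk from the seed. Let $\mathbb P$ be the law of the chain started at $\mathbf x_0$.

If the exit test is in force, let $\mathbb P'$ be the law obtained by deleting all captures of chunk 1 from the generator, and put $b=b_1$. Without the exit test, put $\mathbb P'=\mathbb P$ and $b=0$. In either case, under $\mathbb P'$ no holder of chunk 1 is subject to the exit test.

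Up to its first deleted transition, the original chain is the modified chain killed at rate $b$. So for any event $\Gamma$ determined by the path up to time $t$,
$$
\mathbb P(\Gamma)\ge\mathbb E'\Big[\mathbf 1_\Gamma\exp\Big(-\int_0^tb\Big)\Big]. \tag{10}
$$
Write
$$
T=\bar T_1,\qquad s_0=n_0/v,\qquad s=s_0+t,\qquad \delta=\min\Big\{\frac13,\frac1{d+1}\Big\}.
$$

**Lemma V.1.** For $n_0$ sufficiently large, there exist a constant $C$, a deterministic function $\Lambda$, and an event $\Omega$ with $\mathbb P'(\Omega)\ge\frac12$, such that on $\Omega$, for all $t\ge0$,
$$
T\ge\max\{vs/2,\ vs-Cs^{1-\delta}\},\qquad \int_0^tb\le\Lambda(s).
$$
As $s\to\infty$,
$$
\Lambda(s)=\begin{cases}\dfrac av\log s+O(1),&d=1,\\[2mm] (1+o(1))\dfrac{d}{d-1}\cdot\dfrac av\,(vs)^{1-1/d},&d\ge2.\end{cases}
$$

*Proof.* Until Step 4, implied constants do not depend on $n_0$ or $t$.

Apart from the seed, the peers outside the club consist of $E$ empty compliant peers, $G$ holders of chunk 1, and $Y$ others. Put $U=E+G+Y$. A peer counted in $G$ or $Y$ downloads whenever the first peer it samples is in the club. Its download rate is therefore at least $T/S$. An empty compliant peer downloads whenever it samples one club member and $d-1$ empty peers. So the total download rate $F$ of the empty compliant peers satisfies
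$$
F\ge d\,T\,(E/S)^d. \tag{11}
$$
None of these downloads is deleted under $\mathbb P'$. Let $\tau$ be the infimum of the times at which $T<vs/2$ or $T<S/2$.

*The event $\Omega$.* There are finitely many kinds of transition: an arrival of a given type, or a download of a given chunk by a peer of a given type and profile. For each kind, the count minus its integrated rate is a martingale. Its second moment is the expected count, which is $O(s)$.

Apply Doob's inequality on the intervals $2^js_0\le s\le2^{j+1}s_0$. It shows that, with probability $1-O(s_0^{-1/5})$,
$$
\text{every count is within $s^{3/5}$ of its integrated rate, for all $t$.} \tag{12}
$$
On this event, both $S$ and the total number of downloads are $O(s)$.

When $d=1$, we also need a bound on the number $Y^c$ of compliant peers that lack at least two chunks. Before $\tau$, each of them downloads at rate at least $1/2$. We can therefore give them independent clocks of rate $1/2$ whose rings trigger downloads. This bounds $Y^c$ by an initially empty infinite-server queue with arrival rate $\lambda$ and mean service time $2(k-1)$.

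The maximum of that queue over a unit interval is bounded by a Poisson variable of mean at most $2k\lambda$. By a union bound, with probability tending to 1 as $n_0\to\infty$,
$$
Y^c\le s^{1/6}\quad\text{for all }t<\tau. \tag{13}
$$
Let $\Omega$ be the event (12), intersected with (13) when $d=1$. We work on $\Omega$, at first for finite $t\le\tau$.

*Step 1: few peers are outside the club.* Let $J$ be the total number of chunks missing from these peers, so that $U\le J\le kU$. An arrival adds $k$ to $J$, and a download outside the club subtracts at least 1. By (11), before $\tau$ such downloads have rate at least
$$
\tfrac12\big(G+Y+dE^d/S^{d-1}\big)\ge cU^d/S^{d-1}
$$
for some $c>0$. While $J\ge s^{1-\delta}$, this is at least a constant multiple of $s^{1-d\delta}$. Since $d\delta<1$, it exceeds $k\lambda$ when $n_0$ is large.

By (12), $J$ can therefore increase by only $O(s^{3/5})$ over an interval on which it stays above $s^{1-\delta}$. As $J(0)=0$ and $1-\delta>3/5$,
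$$
U=O(s^{1-\delta}). \tag{14}
$$

*Step 2: holders contribute little.* By (14), new holders of chunk 1 appear at rate at most $\ell U(G+1)/S=O(s^{-\delta})(G+1)$. Put $I=\int_0^tG$. By (12), the number of holders created by time $t$ is $O(s_0^{-\delta}I+s^{1-\delta})$.

Each holder makes at most $k$ downloads, and the holders download at total rate at least $G/2$. Another use of (12) gives $I=O(s_0^{-\delta}I+s^{1-\delta})$. For large $n_0$, it follows that
$$
\int_0^tG=O(s^{1-\delta}), \tag{15}
$$
and that only $O(s^{1-\delta})$ holders have been created.

*Step 3: the club grows.* Club members depart at total rate at most $m(G+1)$. Every other departing peer is a holder. Step 2 thus bounds the number of departures by $mt+O(s^{1-\delta})$, and so
$$
T\ge n_0+\lambda t-mt-U-O(s^{1-\delta})\ge vs-Cs^{1-\delta}.
$$
For large $n_0$, this and (14) give $T>vs/2$ and $T>S/2$. A finite $\tau$ would contradict right-continuity of the paths. Hence $\tau=\infty$, and the bound on $T$ is proved.

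*Step 4: the capture rate.* Now fix $n_0$. We may assume that the exit test is in force, since otherwise $b=0$. We will repeatedly use the following consequence of integration by parts. If $w\ge0$ and $\int_0^tw\le\Phi(t)$ for all $t$, then for smooth $\Phi$ and smooth, positive, decreasing $\psi$,
$$
\int_0^t\psi w\le\psi(0)\Phi(0)+\int_0^t\psi\,\Phi'. \tag{16}
$$
We claim that there are $w,e\ge0$ with
$$
b\le aT^{-1/d}w+e,\qquad\int_0^tw\le t+O(s^{3/5}), \tag{17}
$$
where $\int_0^te$ is $O(1)$ for $d=1$ and $o(s^{1-1/d})$ for $d\ge2$.

For $d=1$, let $Y_j$ count the compliant peers lacking exactly $j$ chunks, and let $B=\sum_{j=2}^kY_j/j$. All these peers lack chunk 1. Separating the seed from the other holders gives $b\le(B+Y^cG)/S$. Take
$$
w=\frac{BT}{aS},\qquad e=\frac{Y^cG}{S}.
$$
A compliant arrival downloads at most once while it lacks exactly $j$ chunks. So (12) gives $\int_0^tY_jT/S\le\alpha\lambda t+O(s^{3/5})$ for each $j\ge2$. Summing with weights $1/j$ proves the bound on $\int w$. By (13), $e=O(s^{-5/6})G$. Then (15) and (16) give $\int_0^te=O\big(1+\int_{s_0}^su^{-7/6}du\big)=O(1)$.

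For $d\ge2$,
$$
b\le\frac{(dE+Y)(G+1)}S\le\frac{dE}S+e,\qquad e=\frac{Y+dUG}S .
$$
By (11) and concavity of the $d$-th root,
$$
\frac{dE}S\le aT^{-1/d}\Big(\frac F{\alpha\lambda}\Big)^{1/d}\le aT^{-1/d}w,\qquad w=1-\frac1d+\frac F{d\alpha\lambda}.
$$
A compliant arrival makes at most one first download, so $\int_0^tF\le\alpha\lambda t+O(s^{3/5})$. This proves the bound on $\int w$.

Next, $Y/2$ is at most the total download rate, so $\int_0^tY=O(s)$. Together with (14)–(16), this gives $\int_0^te=O(\log s+s^{1-2\delta})$. That is $o(s^{1-1/d})$, because $2\delta=2/(d+1)>1/d$. The claim is proved.

Finally, Step 3 gives $T^{-1/d}\le(vs)^{-1/d}(1+O(s^{-\delta}))$. By (16) and (17),
$$
\int_0^tb\le a\int_{s_0}^s(vu)^{-1/d}\big(1+O(u^{-\delta})\big)\,du+O(1)+\int_0^te .
$$
All implied constants are deterministic, so this has the stated form. ∎

Without the exit test, Lemma V.1 shows that $S\to\infty$ with positive probability. This completes the proof of Theorem III.3.

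Now let the exit test be in force, so that the chain is recurrent by Section IV. Let $\nu$ be the expected occupation measure of one cycle from the empty state. The chain is positive recurrent exactly when $\nu$ is finite, and $\pi$ is then proportional to $\nu$. A cycle visits $\mathbf x_0$ with some probability $p_0>0$.

Choose $s_n=(1+o(1))n/v$ such that $vs-Cs^{1-\delta}\ge n$ for all $s\ge s_n$. Let $\Gamma$ be the event that the system has not emptied by time $t$ and that $S(t)\ge n$. For $s\ge s_n$ it contains $\Omega$, so (10) gives $\mathbb P(\Gamma)\ge\frac12\exp(-\Lambda(s))$. By the strong Markov property, for large $n$,
$$
\nu(S\ge n)\ge\frac{p_0}2\int_{s_n}^\infty\exp(-\Lambda(s))\,ds . \tag{18}
$$

For $d\ge2$, restricting the integral to $[s_n,s_n+1]$ gives the lower bound in Theorem III.1.

For $d=1$, the integrand is at least a constant multiple of $s^{-\theta}$. If $\theta\le1$, then $\nu$ is infinite and the chain is null recurrent. If $\theta>1$, then $\pi(S\ge n)\ge cn^{1-\theta}$ for some $c>0$. Hence $\mathbb E_\pi S^p=\infty$ for all $p\ge\theta-1$. This completes the proofs of Theorems III.1 and III.2. ∎

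## VI. Performance

### A. Dropping the entry test

Take $d=1$, $m=3$ and $\alpha=1$. By Little's law, the stationary mean sojourn time is $(\mathbb E_\pi S-1)/\lambda$. Theorem III.2 then gives two exact criteria:
$$
\begin{aligned}
\text{positive recurrence}&\iff\lambda(2-H_k)<3,\\
\text{finite mean sojourn time}&\iff\lambda(3-H_k)<6.
\end{aligned}
$$
The stability region is $\lambda<6$ for two chunks and $\lambda<18$ for three. Since $H_4>2$, it contains every $\lambda$ when $k\ge4$. Since $H_{10}<3<H_{11}$, the mean sojourn time is finite for every $\lambda$ exactly when $k\ge11$.

For the parameters simulated in [3], namely $k=20$ and $\lambda=10$, we get $\theta\approx3.71$. Without the entry test, that swarm would have a finite variance and an infinite third moment.

### B. Sample sizes

For $\lambda>m$, the two sample sizes play different roles. The entry sample size sets the shape of the tail, which is a power law for $d=1$ and has stretch exponent $1-1/d$ for $d\ge2$. No finite $d$ gives an exponential tail. The exit sample size enters these asymptotics only through $v=\lambda-m$. A larger $m$ thus lightens the tail, although it makes the exit test easier to pass.

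The entry test is weak because empty peers appear in the samples. In the two-chunk Enforced Friedman system of [6], whose large system limit is globally stable without an exit test, the empty peers wait outside the sampled population. Theorem III.3 does not apply to that system.

### C. Selfish peers

With both tests, no proportion of selfish peers short of one destroys stability. For $d=3$, their presence multiplies the tail constant by $\alpha^{1/3}$. As far as stability is concerned, this answers the objection in [7], provided the peers that ignore the tests still upload.

With the exit test alone, there is a critical level of compliance. The system is positive recurrent at every arrival rate if and only if
$$
\alpha\ge\frac1{H_k-1}.
$$
Its mean sojourn time is finite at every arrival rate if and only if $\alpha\ge2/(H_k-1)$.

## VII. Conclusions

When peers arrive faster than the seed can release them, the two tests of the common chunk protocol do different jobs. The exit test keeps a captured rare chunk in the system, and this suffices for recurrence. The entry test cannot give recurrence by itself. With three samples, it raises the capture rate in a large club from order $S^{-1}$ to order $S^{-1/3}$. This replaces a null recurrent or power-law population by one with a stretched exponential tail, for any positive fraction of compliant peers.

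Our asymptotics are for fixed parameters, and they give no delay bound that is uniform in $\lambda$ or $\alpha$. We have also left open the borderline case $\lambda=m$ without the exit test.
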